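# A short proof of a strongly polynomial FPTAS for single machine weighted tardiness with a common due date

Claude

*Autonomous unpublished manuscript*

**keywords:** Approximation scheme; Scheduling; Weighted tardiness

## 1 Introduction

A single machine, available from time zero, must process $n$ jobs one at a time without preemption. Job $j$ has a processing time $p_j$ and a weight $w_j$, both positive integers, and the jobs share a due date $d\ge 0$. Put $P=\sum_j p_j$ and $W=\sum_j w_j$. A job $j$ that completes at time $C_j^S$ in a schedule $S$ is *tardy* if $C_j^S>d$, and *early* otherwise. With $(a)^+=\max\{a,0\}$, the cost of $S$ is

$$T(S)=\sum_{j=1}^n w_j\,(C_j^S-d)^+ .$$

Its minimum is denoted by $T^*$. A *fully polynomial-time approximation scheme* (FPTAS) takes $0<\varepsilon\le 1$ and returns a schedule of cost at most $(1+\varepsilon)T^*$, in time polynomial in the input length and $1/\varepsilon$. It is *strongly polynomial* if its running time is polynomial in $n$ and $1/\varepsilon$ alone. As in [5], arithmetic operations, including rounding to an integer, take unit time.

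Computing $T^*$ is NP-hard [13], but possible in pseudopolynomial time [11]. The first FPTAS is due to Kellerer–Strusevich [7]. Kabasawa–Murata–Shigeno [5] modified it to run in $\mathrm O((n^5/\varepsilon^3)\log PW\log P\log W)$ time. Their main theorem is that another modification is strongly polynomial, with running time $\mathrm O((n^7/\varepsilon^3)\log n\log(n/\varepsilon))$. Simpler and faster schemes followed [3, 6, 8].

This note gives an FPTAS with running time $\mathrm O(n^4/\varepsilon)$, which implies both bounds of [5]. The proof consists of three lemmas of a few lines each and uses no outside result.

Section 2 recalls the structure of optimal schedules and compares the proof with earlier ones. Section 3 gives an algorithm with a small additive error, and Section 4 turns it into the FPTAS.

## 2 Previous Work

Removing idle time never increases the cost, so we regard a schedule as an ordering of the jobs that fills $[0,P]$. If $P\le d$, every ordering costs zero. We therefore assume $P>d$, so that $T^*>0$. Number the jobs so that

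$$\frac{p_1}{w_1}\le\frac{p_2}{w_2}\le\cdots\le\frac{p_n}{w_n}.$$

The following consequence of Smith's rule [12] goes back to Lawler–Moore [11].

**Lemma 1** *In some optimal schedule, the jobs after the first tardy job appear in increasing order of index.*

*Proof.* Take an optimal schedule. Suppose that, after its first tardy job, some job $i$ is immediately followed by a job $j<i$. Interchanging them leaves both tardy and changes the cost by $w_ip_j-w_jp_i\le0$. Repeated interchanges sort these jobs. ▮

The schemes of [5, 7] try each job as the first tardy job and build the schedule forwards. They must then approximate three quantities at once: the cost, the length and the weight of the subsequent jobs. The strongly polynomial version in [5] also needs the 2-approximation algorithm of Fathi–Nuttle [2] and a lemma of Radzik on geometrically decreasing subset sums.

The closest earlier work, and the simplest proof known to me, is that of Kacem [6], read together with the note on it by Kianfar–Moslehi [8]. It places the tardy jobs backwards from time $P$, so that a state consists of one time and one cost. It takes its scale from the Fathi–Nuttle algorithm, merges states of nearly equal cost, and bounds the accumulated error by induction. Kacem states a running time of $\mathrm O(n^2/\varepsilon)$. Trying every first tardy job brings this to $\mathrm O(n^3/\varepsilon)$, a bound also obtained by Gafarov–Dolgui–Werner [3]. (The descriptions of [3, 6, 8] are from memory. No proof below depends on them.)

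We keep the backward direction and simplify the rest in two ways.

- **No constant-factor approximation is needed.** The scale comes from sorting the jobs by weight, and its analysis takes four sentences. Bounding total tardiness through maximum tardiness in this way is an idea of Lawler [10], used for the weighted problem by Cheng–Ng–Yuan–Liu [1].
- **No error is propagated through the dynamic program.** We round the cost of each job, as Ibarra–Kim [4] do for the knapsack problem, and the program discards states by exact dominance. The first tardy job goes through the same step as every other job.

These devices are known. The contribution is to combine them into a short, complete proof.

## 3 Simple Algorithm

The algorithm receives an upper bound $U\ge T^*$ and a positive integer $m$. Put $K=mn$ and $\delta=U/K$.

A *tail* is a sequence $\sigma$ of distinct jobs, processed consecutively so as to finish at time $P$. For a job $j$ not in $\sigma$, let $j\sigma$ be the tail with $j$ placed in front of $\sigma$. The *start time* $b$ and the *rounded cost* $c$ of a tail are given by $b(\emptyset)=P$, $c(\emptyset)=0$ and

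$$b(j\sigma)=b(\sigma)-p_j,\qquad c(j\sigma)=c(\sigma)+\left\lfloor\frac{w_j\,(b(\sigma)-d)^+}{\delta}\right\rfloor. \tag{1}$$

Call $\sigma$ *closed* if $b(\sigma)\le d$. In that case, let $S(\sigma)$ be the schedule that processes the other jobs in any order and then $\sigma$. The other jobs are all early, and each job of $\sigma$ loses less than $\delta$ in the rounding. Hence

$$\delta\,c(\sigma)\le T(S(\sigma))\le\delta\,(c(\sigma)+n). \tag{2}$$

For each job $s=1,\dots,n$, the algorithm performs the following run.

**step 0** List the jobs as $n,n-1,\dots,1$, and move $s$ to the end of the list. Set $X=\{\emptyset\}$.

**step 1** For each job $j$ in list order, do the following.

- **(1-1)** Replace $X$ by $X\cup\{j\sigma\mid\sigma\in X\}$.
- **(1-2)** For each $k=0,1,\dots,K$, keep one tail with the earliest start time among those of rounded cost $k$, if there are any. Remove all other tails from $X$.

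**step 2** Record the closed tails in $X$.

After the $n$ runs, it returns $S(\sigma)$ for a recorded tail $\sigma$ of least rounded cost.

Say that $\sigma$ *dominates* $\tau$ if $b(\sigma)\le b(\tau)$ and $c(\sigma)\le c(\tau)$.

**Lemma 2** *Let $\tau$ be a tail with $c(\tau)\le K$ whose jobs, read from last to first, form a subsequence of the list of a run. At the end of that run, some tail in $X$ dominates $\tau$.*

*Proof.* Let $\tau_i$ be the suffix of $\tau$ formed by its jobs among the first $i$ of the list. We show that, after $i$ iterations, some tail in $X$ dominates $\tau_i$. This is clear for $i=0$.

Let $\sigma\in X$ dominate $\tau_{i-1}$, and let $j$ be the $i$th job of the list. If $\tau_i=\tau_{i-1}$, then $\sigma$ dominates $\tau_i$. Otherwise $\tau_i=j\tau_{i-1}$, and $j\sigma$ dominates $\tau_i$ because the rounded term in (1) is nondecreasing in $b(\sigma)$. In both cases, after (1-1), $X$ contains a tail that dominates $\tau_i$. Its rounded cost is at most $c(\tau_i)\le c(\tau)\le K$, so (1-2) keeps a tail of the same rounded cost that starts no later. ▮

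**Theorem 3** *Given $U\ge T^*$ and a positive integer $m$, the algorithm returns a schedule $S$ with $T(S)\le T^*+U/m$ in $\mathrm O(n^3m)$ time.*

*Proof.* Let $\tau$ be the sequence of tardy jobs in the schedule of Lemma 1, and let $s$ be its first job. Then $\tau$ is a closed tail with $T(S(\tau))=T^*$. By (2), $c(\tau)\le T^*/\delta\le K$. Read backwards, $\tau$ consists of jobs in decreasing order of index followed by $s$, so Lemma 2 applies to the run for $s$. That run therefore records a closed tail of rounded cost at most $c(\tau)$. By (2) again,

$$T(S)\le\delta\,(c(\tau)+n)\le T^*+n\delta=T^*+U/m .$$

Store each tail as its first job, a pointer to the rest, and the values $b$ and $c$. Keep $X$ in an array indexed by $c\in\{0,\dots,K\}$. Each of the $n$ iterations of each of the $n$ runs then takes $\mathrm O(K)$ time, for a total of $\mathrm O(n^2K)=\mathrm O(n^3m)$. ▮

## 4 Strongly Polynomial Time Algorithm

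It remains to choose $U$. Let $H$ be a schedule that processes the jobs in nonincreasing order of weight.

**Lemma 4** $T(H)\le nT^*$.

*Proof.* Fix a job $j$, and consider the jobs up to and including $j$ in $H$. They have total length $C_j^H$, and each has weight at least $w_j$. In an optimal schedule, the last of them completes no earlier than $C_j^H$, so $T^*\ge w_j(C_j^H-d)^+$. Sum over $j$. ▮

**Theorem 5** *The single machine weighted tardiness problem with a common due date has an FPTAS with running time $\mathrm O(n^4/\varepsilon)$.*

*Proof.* Compute $H$ by sorting, and apply Theorem 3 with $U=T(H)$ and $m=\lceil n/\varepsilon\rceil$. By Lemma 4, the error is at most $U/m\le\varepsilon T^*$. ▮

All numbers that occur have length polynomial in the input length and $\log(1/\varepsilon)$. Unit-time rounding is not essential. Rounded costs above $K$ are discarded, so each floor in (1) can be replaced by a binary search. This adds a factor $\mathrm O(\log(n/\varepsilon))$, which still leaves the running time within both bounds of [5].

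The proof is now complete. For comparison with the later schemes, we note that the running time can be lowered by improving $U$ first, a standard device (see Kovalyov [9]). Put $U_0=T(H)$, and let $U_{r+1}$ be the cost of the schedule returned for $U=U_r$ and $m=2$. Then $T^*\le U_{r+1}\le T^*+U_r/2$, so $U_r\le(2+n/2^r)T^*$ by induction. After $\lceil\log_2n\rceil$ rounds the bound is at most $3T^*$, and a final call with $m=\lceil3/\varepsilon\rceil$ gives an FPTAS with running time $\mathrm O(n^3\log n+n^3/\varepsilon)$.

Alternatively, the Fathi–Nuttle algorithm [2] finds a schedule of cost at most $2T^*$ in $\mathrm O(n^2)$ time. Taking its cost as $U$, with $m=\lceil2/\varepsilon\rceil$, recovers the known bound $\mathrm O(n^3/\varepsilon)$.

## 5 Conclusion

A strongly polynomial FPTAS for the common due date problem follows from one interchange argument, one exact dominance argument and the heaviest-first schedule. Its running time improves both bounds of Kabasawa–Murata–Shigeno. No improvement on the speed of the later schemes is claimed; the gain over them is a shorter proof that needs no constant-factor approximation algorithm.
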